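# Predetermined normalized steps give polylogarithmic complexity for monotone equations and split equilibrium problems in fixed dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Subgradient algorithms for paramonotone equilibria move along a normalized operator value, with step lengths fixed in advance. We show that, in fixed dimension, such steps can converge faster than every power of the iteration count, with no error bound or strong monotonicity. Let $F:\mathbb R^d\to\mathbb R^d$ be Lipschitz and have a zero. First, we construct a deterministic Mann-type method with predetermined lengths and weights. For pseudomonotone $F$, it visits a point with $\|F(x)\|\le\varepsilon$ within $(\log(1/\varepsilon))^{O_d(1)}$ evaluations. Second, for angle-bounded $F$, a class containing gradients of smooth convex functions and paramonotone affine maps, no averaging is needed. One random sequence of lengths, independent of the problem and satisfying $\sum\beta_k=\infty$ and $\sum\beta_k^2<\infty$, gives for each such $F$, almost surely, $\min_{k\le n}\|F(x^k)\|\le\exp(-n^{c(d)})$ for all large $n$. For general paramonotone operators, averaging cannot be dropped. Finally, we obtain polylogarithmic bounds for consistent split problems with a cocoercive equilibrium operator and a nonsmooth constrained convex program admitting a multiplier. The exponents in our bounds grow exponentially with $d$.

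**MSC:** 47H05; 47J25; 65K15; 90C25

**Keywords:** Split feasibility problem; Paramonotone operator; Normalized step; Mann iteration; Complexity

## 1 Introduction and the problem statement

Let $C\subseteq\mathbb R^d$ and $Q\subseteq H$ be nonempty closed convex sets, where $H$ is a real Hilbert space, and let $A:\mathbb R^d\to H$ be linear. The split feasibility problem of Censor and Elfving [6] asks for $x\in C$ with $Ax\in Q$. Extending a model of Yen et al. [22], Dong et al. [9] added an equilibrium bifunction $f$ and a proper lower semicontinuous convex function $g$.

**Problem 1.1** Find $z\in C$ such that $f(z,y)\ge0$ for every $y\in C$ and $Az$ minimizes $g$ over $Q$.

Their aim was a method with very cheap iterations. It combines Mann averaging [17] with a subgradient step of Santos and Scheimberg [20], whose size is $\beta_k/\max\{\delta_k,\|\eta_k\|\}$ for a subgradient $\eta_k$ and prescribed numbers $\beta_k,\delta_k$. For an equation $F(x)=0$, and without the safeguard $\delta_k$, this step is the following.

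**Algorithm 1.1** Put $\nu(x)=F(x)/\|F(x)\|$, with $\nu(x)=0$ if $F(x)=0$. Given lengths $\beta_k>0$ chosen before the run, compute
$$x^{k+1}=x^k-\beta_k\nu(x^k).$$

Methods of this type converge for paramonotone problems when $\sum\beta_k=\infty$ and $\sum\beta_k^2<\infty$; see [4, 20]. No rate is given in [9]. We ask how fast these two ingredients can be when all their parameters are fixed in advance.

For predetermined normalized steps, the rates known to us on general smooth convex functions are polynomial [12]. Geometrically decreasing lengths give linear convergence, but under a uniform bound on the angle between $\nu(x)$ and the direction from a solution [11]. For unnormalized gradient descent, the silver schedule [1] has rate $n^{-\log_2(1+\sqrt2)}$, and this exponent is optimal among dimension-free rates for deterministic predetermined schedules [13, 21]. Adaptivity improves on it [23], but no dimension-free rate can beat $n^{-2}$ [18].

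Nearly linear convergence on degenerate problems is known for methods that use feedback. Davis et al. [8] obtain it locally for gradient descent with occasional Polyak steps, assuming fourth-order growth. Cutting-plane methods [16, 18] obtain it in fixed dimension by maintaining a localization set.

We show that neither a growth condition nor any feedback beyond normalization is necessary. Suppose that $F$ is $L$-Lipschitz and has a zero within distance $R$ of $x^0$. For every integer $K\ge K_0(d)$, a point with $\|F(x)\|\le4LR\,2^{-K}$ is found within $K^{9^{d+2}}$ steps in each of the following settings.

- $F$ is pseudomonotone, and normalized steps are combined with deterministic predetermined averaging (Theorem 3.1).
- $F$ is $\sigma$-angle-bounded with $\sigma\le K$, and Algorithm 1.1 is run with predetermined random lengths. The failure probability is at most $e^{-K}$ (Theorem 4.1).

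Theorem 4.2 gives one random sequence that serves all $d,\sigma,L,R$ at once. To our knowledge, these results are new even for gradients of smooth convex functions. They concern the best visited point, and their exponents are far too large for practical use.

The constructions alternate long steps with short ones that return to the floor of a valley. This idea goes back to Gelfand and Tsetlin [10] and is used in [8, 14]. Here the valley is never located. We use an induction on the codimension of a subspace that appears only in the analysis.

Section 2 collects the tools. Section 3 treats the averaged method and Section 4 treats Algorithm 1.1. Section 5 returns to Problem 1.1 and gives two examples.

## 2 Preliminaries

**Definition 2.1** A map $F:\mathbb R^d\to\mathbb R^d$ is called

(i) *pseudomonotone* if $\langle F(u),x-u\rangle\ge0$ implies $\langle F(x),x-u\rangle\ge0$;

(ii) *paramonotone* if it is monotone and $\langle F(x)-F(u),x-u\rangle=0$ implies $F(x)=F(u)$;

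(iii) *$\mu$-cocoercive*, with $\mu>0$, if $\langle F(x)-F(u),x-u\rangle\ge\mu\|F(x)-F(u)\|^2$ for all $x,u$;

(iv) *$\sigma$-angle-bounded* [5], with $\sigma\ge1$, if for all $u,w,x$,
$$\langle F(w)-F(u),x-w\rangle\le\sigma\langle F(x)-F(u),x-u\rangle. \tag{1}$$

Angle-boundedness is a quantitative form of paramonotonicity. Indeed, for $L$-Lipschitz $F$, the choice $w=x-(F(x)-F(u))/(2L)$ in (1) shows that $F$ is $1/(4\sigma L)$-cocoercive.

Gradients of convex functions satisfy (1) with $\sigma=1$, by cyclic monotonicity, and (1) is preserved by sums. Every paramonotone matrix $M$ satisfies (1) for some $\sigma$. To see this, let $S$ be its symmetric part. Both $M$ and $M^T$ vanish on $\ker S$, so $\langle Mw,x\rangle\le c\langle Sw,w\rangle^{1/2}\langle Sx,x\rangle^{1/2}$ for some $c$. Hence $\langle Mw,x-w\rangle\le(c^2/4)\langle Mx,x\rangle$.

**Lemma 2.1** ([3, 15]) *Let $F:\mathbb R^d\to\mathbb R^d$ be continuous.*

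(i) *Every nonempty compact convex set $Y$ contains a point $z$ with $\langle F(z),y-z\rangle\ge0$ for all $y\in Y$.*

(ii) *If $F$ is monotone, then $I+\alpha F$ is bijective for every $\alpha>0$.*

We call $z$ a *Minty point* of a set $Y$ if $\langle\nu(y),y-z\rangle\ge0$ for all $y\in Y$. Let $F$ be continuous and pseudomonotone. Then a zero of $F$ is a Minty point of $\mathbb R^d$. By Lemma 2.1(i), every nonempty finite set has a Minty point in its convex hull. Minty points are used through the inequality
$$\|y-\beta\nu(y)-z\|^2\le\|y-z\|^2-2\beta\langle\nu(y),y-z\rangle+\beta^2. \tag{2}$$

For an integer $K\ge2$, set
$$a_j=K^{9^{j+2}}\quad(j\ge0),\qquad\text{so that } a_j=a_{j-1}^9 .$$
Throughout, $K_0(d)$ denotes a sufficiently large number depending only on $d$.

Replacing $F$ by $F(4R\,\cdot)/(4LR)$ and dividing points and lengths by $4R$, we may assume in the proofs of Theorems 3.1 and 4.1 that:

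**(N)** $F$ is pseudomonotone and $1$-Lipschitz, $F(z^*)=0$, $\|x^0-z^*\|\le1/4$, and $K\ge K_0(d)$.

**Definition 2.2** Under (N), a point $y$ is *terminal* if $\|F(y)\|\le2^{-K}$. Given a subspace $V$ with orthogonal projection $P_V$, the point $y$ is *$(V,j)$-good* if it is terminal or $\|P_V\nu(y)\|\ge1/a_j$.

Every point is good for $V=\mathbb R^d$. Only terminal points are good for $V=\{0\}$.

**Lemma 2.2** *Let $a\ge4$, let $V$ be a subspace, and let $\nu$ and $e\in V^\perp$ be unit vectors with $\|P_V\nu\|\le a^{-2}$ and $\|P_{V+\mathbb Re}\nu\|\ge1/a$. If $s>0$ and $\|w-se\|\le s/(4a)$, then $|\langle\nu,w\rangle|\ge s/(2a)$.*

*Proof* We have $|\langle\nu,e\rangle|\ge a^{-1}-a^{-2}\ge3/(4a)$, and the triangle inequality gives the claim. □

We shall combine this lemma with an elementary fact. If $e$ is the normalized projection of a vector $v\notin V$ onto $V^\perp$, then
$$\bigl\|v-\|v\|e\bigr\|\le2\|P_Vv\|. \tag{3}$$

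**Lemma 2.3** *Under (N), nonterminal points $x,y$ with $\|x-y\|\le4^{-K}$ satisfy $\langle\nu(x),\nu(y)\rangle\ge1/2$.*

*Proof* Since $\|F(x)-F(y)\|\le2^{-K}\|F(y)\|$, the inner product is at least $(1-2^{-K})/(1+2^{-K})$. □

## 3 A deterministic Mann-type algorithm and its convergence analysis

Put $\kappa_j=15^{\,j-d-1}$ for $0\le j\le d$. The routine $M_j(r)$ takes an input point, evaluates $F$ at a list of *evaluation points*, and returns an output.

**Algorithm 3.1** The routine $M_0(r)$ evaluates $F$ at its input and returns that input.

For $1\le j\le d$, write $a=a_{j-1}$ and $\kappa=\kappa_{j-1}$. Starting from its input, $M_j(r)$ performs phases $i=0,1,\dots,K$ in order, with
$$r_i=4^{-i}r,\qquad\rho_i=r_i/a^3,\qquad\ell_i=\kappa\rho_i .$$
Phase $i$ consists of $100a^6$ rounds of the following form.

*Step 1.* From the current point $x$, run $M_{j-1}(\rho_i)$. Let $y_1,\dots,y_n$ be its evaluation points and $y$ its output.

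*Step 2.* Replace $x$ by
$$x^+=\frac12y+\frac1{2n}\sum_{k=1}^n\bigl(y_k-\ell_i\nu(y_k)\bigr).$$

The evaluation points of $M_j(r)$ are those of all its inner calls. Its output is the midpoint of its input and the point reached at the end of phase $0$.

*Remark 3.1* The algorithm contains no tests. Every new point is a convex combination of earlier points and normalized steps from them, with weights and lengths depending only on $d,K,r$. The starting point of every round is an evaluation point.

Let $Y_i$ denote the set of evaluation points of phases $i,\dots,K$.

**Lemma 3.1** *Assume (N), and run $M_j(r)$ from $x$.*

(i) *There are at most $a_j$ evaluations.*

(ii) *Every generated point has the form $x-\sum c_y\nu(y)$, with the sum over evaluation points, $c_y\ge0$ and $\sum c_y\le a_jr$. If $j\ge1$, every point of $Y_i$ differs from the start of phase $i$ by such a sum with $\sum c_y\le a_j\rho_i$.*

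(iii) *If $z$ is a Minty point of the evaluation points, then every generated point $w$, including the output, satisfies $\|w-z\|^2\le\|x-z\|^2+\kappa_j^2r^2$.*

(iv) *Let $j\ge1$, let $z$ be a Minty point of $Y_i$, and let $x'$ start a round of phase $i$. Then every later evaluation point $w$ satisfies $\|w-z\|^2\le\|x'-z\|^2+\kappa_j^2r_i^2$.*

*Proof* We use induction on $j$, the case $j=0$ being clear. There are $100(K+1)a^6$ rounds. A round of phase $i$ makes at most $a$ evaluations and adds at most $a\rho_i+\ell_i\le2a\rho_i$ to the coefficient sum. Since $200(K+1)a^7\le a^9$, this proves (i) and (ii).

Let $z$ be a Minty point of the evaluation points of one round. Convexity, (2) and the induction hypothesis give
$$\|x^+-z\|^2\le\tfrac12\|y-z\|^2+\tfrac12\|x-z\|^2+\kappa^2\rho_i^2-\frac{\ell_i}{n}\sum_k\langle\nu(y_k),y_k-z\rangle. \tag{4}$$
Thus the squared distance to $z$ increases by at most $2\kappa^2\rho_i^2$ during or across a round. Over phases $i,\dots,K$, these amounts sum to at most $200\cdot\frac{16}{15}\kappa^2r_i^2\le\kappa_j^2r_i^2$. This proves (iii) and (iv). □

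The next lemma says that a call either finds a good point or makes progress towards all Minty points at once.

**Lemma 3.2** *Assume (N). Let $0<r\le1$ and let $V$ have codimension at most $j$. Suppose that no evaluation point of $M_j(r)$ is $(V,j)$-good. Then, for every Minty point $z'$ of the evaluation points, the input and output satisfy*
$$\|x_{\rm out}-z'\|^2\le\|x_{\rm in}-z'\|^2-r^2 .$$

*Proof* For $j=0$ the hypothesis cannot hold. Let $j\ge1$ and assume the lemma for $j-1$. We may suppose that $\kappa a\ge40$. For each $i$, choose a Minty point $z_i\in\operatorname{conv}Y_i$ of $Y_i$. By the hypothesis and Lemma 3.1(ii),
$$\|P_V(w-z_i)\|\le2\rho_i\qquad(w\in Y_i). \tag{5}$$

*Claim 1. A round of phase $i$ that starts at $x$ with $s:=\|x-z_i\|\ge r_i/10$ is of one of two types.*

- *Type I: it decreases the squared distance to $z_i$ by at least $\kappa\rho_is/(4a^2)$, which is at least $\rho_i^2$.*
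- *Type II: it decreases the squared distance to every Minty point of $Y_i$ by at least $\rho_i^2/4$.*

Note that $s\ge a^3\rho_i/10$. By (5), $x-z_i\notin V$. Let $e$ be its normalized projection onto $V^\perp$. The subspace $V'=V+\mathbb Re$ has codimension at most $j-1$.

If no $y_k$ is $(V',j-1)$-good, then the induction hypothesis and (4) give a decrease of at least $\rho_i^2/2-\kappa^2\rho_i^2$. The round is of type II.

Otherwise, let $y_k$ be $(V',j-1)$-good. It is not terminal. By Lemma 3.1(ii), (3) and (5),
$$\|y_k-z_i-se\|\le a\rho_i+4\rho_i\le\frac{s}{4a}.$$
Lemma 2.2 and the Minty property give $\langle\nu(y_k),y_k-z_i\rangle\ge s/(2a)$. Since $n\le a$, the decrease in (4) is at least $\kappa\rho_is/(2a^2)-2\kappa^2\rho_i^2$. As $\kappa\rho_is/(4a^2)\ge\kappa a\rho_i^2/40\ge\rho_i^2$, the round is of type I.

*Claim 2. Every round of phase $0$ starts at distance at least $r/10$ from $z_0$.*

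Suppose that a round of some phase $i<K$ starts within $r_i/10$ of $z_i$. Since $\kappa_j\le1/15$, Lemma 3.1(iv) places $Y_{i+1}$ in the ball of radius $r_i/8$ about $z_i$. Hence $\operatorname{diam}Y_{i+1}\le r_{i+1}$.

It follows that some round of phase $i+1$ starts within $r_{i+1}/10$ of $z_{i+1}$. Otherwise, by Claim 1, that phase would decrease by $25r_{i+1}^2$ a squared distance that is at most $r_{i+1}^2$.

Thus failure of the claim implies $\operatorname{diam}Y_K\le r_K\le4^{-K}$. Fix $w\in Y_K$. By Lemmas 2.3 and 3.1(ii), every round of phase $K$ advances by at least $\ell_K/4$ in the direction $-\nu(w)$. The first and last rounds therefore start at least $20a^6\ell_K=20\kappa a^3r_K>r_K$ apart, a contradiction.

*Conclusion.* Let $x_1$ be the point at the end of phase $0$. Then
$$\|x_{\rm out}-z'\|^2=\tfrac12\|x_{\rm in}-z'\|^2+\tfrac12\|x_1-z'\|^2-\tfrac14\|x_1-x_{\rm in}\|^2. \tag{6}$$
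Suppose that at least half of the rounds of phase $0$ are of type II. They decrease the squared distance to $z'$ by at least $12.5r^2$, while the others increase it by at most $\kappa_j^2r^2$. The assertion follows from (6).

Otherwise, at least half are of type I. Each of these decreases the distance to $z_0$ by at least $\kappa\rho_0/(8a^2)$, and no round of phase $0$ increases that distance. Hence
$$\|x_1-x_{\rm in}\|\ge50a^6\,\frac{\kappa\rho_0}{8a^2}\ge3r.$$
Since $\|x_1-z'\|^2\le\|x_{\rm in}-z'\|^2+\kappa_j^2r^2$, the assertion again follows from (6). □

**Theorem 3.1** *Let $F:\mathbb R^d\to\mathbb R^d$ be pseudomonotone and $L$-Lipschitz, with a zero within distance $R$ of $x^0$. Let $K\ge K_0(d)$. Then $M_d(4R)$, started at $x^0$, makes at most $K^{9^{d+2}}$ evaluations, and one of its evaluation points satisfies*
$$\|F(x)\|\le4LR\,2^{-K}.$$

*Proof* Normalize as in (N), so that $r=1$. If no evaluation point were terminal, Lemma 3.2 with $V=\{0\}$ and $z'=z^*$ would give $\|x_{\rm out}-z^*\|^2\le\frac1{16}-1$. □

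## 4 An algorithm without averaging and its convergence analysis

Averaging played two roles in Section 3. It allowed a step from every point of an inner call, and it turned displacement into progress through (6). We replace the first by a random stopping index and the second by angle-boundedness.

**Algorithm 4.1** We define random finite lists $U_j(r)$ of step lengths for use in Algorithm 1.1. The list $U_0(r)$ is empty.

For $j\ge1$, write $a=a_{j-1}$. The list $U_j(r)$ consists of phases $i=0,\dots,K$, with
$$r_i=4^{-i}r,\qquad\ell_i=r_i/a^4,\qquad\rho_i=K^{20}\ell_i .$$
Phase $i$ consists of $a^7$ rounds, each generated as follows.

*Step 1.* Draw a fresh copy of $U_{j-1}(\rho_i)$ and an independent uniform integer $t\in\{0,\dots,2a-1\}$. Append the first $t$ entries of the copy, or all its entries if it has fewer.

*Step 2.* Append $\ell_i$.

For every $K\ge2$ and $j\ge1$, the list $U_j(r)$ has at most $a_j$ entries, and
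$$\sum\beta_k^2\le 3r^2/a_{j-1}\le K^{-40}r^2. \tag{7}$$
Indeed, by induction a round has at most $a+1$ entries, and their squares sum to at most $K^{-40}\rho_i^2+\ell_i^2=2\ell_i^2$. Thus phase $i$ contributes at most $2r_i^2/a$, and $(K+1)a^7(a+1)\le a^9$. The same argument shows that every entry of phase $i$ is at most $\ell_i$.

### 4.1 A bound on excursions

Gradient curves of convex functions in a bounded subset of $\mathbb R^d$ have bounded length; see [7] and the references there. We need an analogue for explicit steps of an angle-bounded operator. Define
$$\Gamma(x,s)=\min_{\|u-x\|\le s}\|F(u)\|.$$
Part (ii) below is a comparison between explicit and implicit steps of a standard kind; see [19].

**Lemma 4.1** *Let $F$ be continuous and $\sigma$-angle-bounded.*

(i) *For all $x,u$ and $s>0$,*
$$\sigma\langle F(x)-F(u),x-u\rangle\ge s\bigl(\Gamma(x,s)-\|F(u)\|\bigr).$$

(ii) *Let $\alpha>0$, $x^+=x-\alpha F(x)$, $\beta=\alpha\|F(x)\|$ and $u^+=(I+\alpha F)^{-1}u$. Put $J=\langle F(x)-F(u^+),x-u^+\rangle\ge0$. Then $\|F(u^+)\|\le\|F(u)\|$ and*
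$$\|x^+-u^+\|^2\le\|x-u\|^2-2\alpha J+\beta^2 .$$

*Proof* (i) By monotonicity we may suppose that $\Gamma(x,s)>0$. Apply Lemma 2.1(i) to the closed ball of radius $s$ about $x$. It gives a point $w$ with $\|x-w\|=s$ at which $F(w)$ is a positive multiple of $x-w$. The left side of (1) is then at least $s(\|F(w)\|-\|F(u)\|)$.

(ii) Monotonicity gives $\langle F(u)-F(u^+),F(u^+)\rangle\ge0$, which proves the first assertion. Next, expand the squared norms of
$$x^+-u^+=(x-u^+)-\alpha F(x),\qquad x-u=(x-u^+)-\alpha F(u^+).$$
Their difference is $-2\alpha J+\beta^2-\alpha^2\|F(u^+)\|^2$. □

**Lemma 4.2** *Let $F$ be $1$-Lipschitz and $\sigma$-angle-bounded, let $F(z^*)=0$, and let $m\ge8$ be an integer. Consider a finite run of Algorithm 1.1 with*
$$\|x^k-z^*\|\le1,\qquad\|F(x^k)\|\ge2^{-m},\qquad\sum\beta_k\le2^m .$$
*Let $D$ be its diameter and $E=\sum\beta_k^2$. Suppose that it contains $p$ stretches of consecutive steps, no two sharing a step, each of diameter at least $\Delta\ge2^{-m}$. Then, with an absolute constant $c_0$,*
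$$p\le c_0\,\sigma m^4\Bigl(\frac D\Delta+\frac E{\Delta^2}\Bigr).$$

*Proof* Put $\alpha_k=\beta_k/\|F(x^k)\|$ and $\rho=\Delta/(30m)\ge2^{-2m}$. Let $\Gamma_k=\Gamma(x^k,\rho)$ if this number exceeds $2^{-4m}$, and let $\Gamma_k=0$ otherwise. Note that $\Gamma_k\le1$.

*Claim 1. A stretch of diameter at least $\Delta$ on which $\sum\beta_k^2\le\rho^2$ satisfies $\sum\alpha_k\Gamma_k\ge\Delta/8$.*

Put $g_k=\max\{\Gamma_k,2^{-4m}\}$. Cut the stretch into pieces, starting a new piece whenever $g_k$ falls below half its value at the start of the current piece. There are at most $5m$ pieces.

For a piece starting at index $b$, choose $u^b$ with $\|u^b-x^b\|\le\rho$ and $\|F(u^b)\|\le g_b$. Set $u^{k+1}=(I+\alpha_kF)^{-1}u^k$. By Lemma 4.1(ii), throughout the piece we have $\|x^k-u^k\|\le\sqrt2\rho$ and $\|u^{k+1}-u^k\|\le\alpha_kg_b\le2\alpha_kg_k$. Adding the diameters of the pieces gives
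$$\Delta\le15m\rho+2\sum\alpha_kg_k,$$
so $\sum\alpha_kg_k\ge\Delta/4$. The claim follows, since $2^{-4m}\sum\alpha_k\le2^{-2m}\le\Delta/8$.

*Claim 2. Over the whole run, $\sum\alpha_k\Gamma_k\le c\,\sigma m^3(D+E/\rho)$, with $c$ absolute.*

Let $\eta=1/(2m)$ and $\gamma_n=(1+\eta)^{-n}$ for $n\ge0$. Define
$$d_n(x)=\operatorname{dist}\bigl(x,\{\|F\|\le\gamma_n\}\bigr),\qquad\psi_n=(d_n^2+\rho^2)^{1/2}.$$
Apply Lemma 4.1(ii) with $u$ a point of $\{\|F\|\le\gamma_n\}$ nearest to $x^k$, and call the resulting inner product $J_{n,k}$. Since $u^+$ lies in the same set,
$$\psi_n(x^{k+1})^2\le\psi_n(x^k)^2-2\alpha_kJ_{n,k}+\beta_k^2.$$
By concavity of the square root,
$$\psi_n(x^{k+1})-\psi_n(x^k)\le\frac{\beta_k^2}{2\rho}-\frac{\alpha_kJ_{n,k}}{\psi_n(x^k)}. \tag{8}$$

Suppose that $\Gamma_k>0$, and let $n_0\ge1$ be the first index with $\gamma_{n_0}<\Gamma_k$. Then $d_{n_0}(x^k)>\rho\ge2^{-2m}$, whereas $d_n(x^k)\le\|x^k-z^*\|\le1$ for every $n$. Hence some $n\in(n_0,n_0+2m]$ satisfies $d_n(x^k)<2d_{n-1}(x^k)$. For this $n$,
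$$\Gamma\bigl(x^k,d_n(x^k)/2\bigr)>(1+\eta)\gamma_n,\qquad\gamma_n\ge\Gamma_k/3,\qquad\psi_n(x^k)\le\sqrt2\,d_n(x^k).$$
Lemma 4.1(i) now gives $J_{n,k}/\psi_n(x^k)\ge\Gamma_k/(17\sigma m)$.

Sum (8) over all $k$ and over the $O(m^2)$ indices $n$ with $\gamma_n\ge2^{-4m}/3$. Since each $\psi_n$ is $1$-Lipschitz, Claim 2 follows.

At most $E/\rho^2$ of the $p$ stretches have $\sum\beta_k^2>\rho^2$. By the two claims, the others number at most $8c\sigma m^3(D+E/\rho)/\Delta$. Substituting $\rho=\Delta/(30m)$ proves the lemma. □

### 4.2 Convergence

For the analysis, we freeze a run at its first terminal point. This does not change the probability of reaching one.

**Lemma 4.3** *Assume (N), and let $F$ be $\sigma$-angle-bounded with $\sigma\le K$. Let $0\le j\le d$, let $V$ have codimension at most $j$, and suppose that*
$$8^{-K(d-j)}\le r\le1,\qquad\|x-z^*\|^2+K^{-40}r^2\le1. \tag{9}$$
*With probability at least $1-e^{-K}$, the run of $U_j(r)$ from $x$ has diameter at least $r$ or contains a $(V,j)$-good point.*

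*Proof* If $V=\mathbb R^d$, the starting point is good. This covers $j=0$. Let $j\ge1$ and $V\ne\mathbb R^d$, and assume the lemma for $j-1$.

We take $K_0(d)$ so large that $a_d\le2^K$, $K\ge3d$ and $K\ge c_0$. Then $\ell_i\ge8^{-K}r\ge2^{-K^2}$. By (2) and the accounting that proved (7), all iterates lie within distance $1$ of $z^*$, and every inner call satisfies (9) at level $j-1$. On a run without terminal points, Lemma 4.2 therefore applies with $m=K^2$. For $\Delta\ge\ell_i$ it gives
$$p\le K^{10}\bigl(D/\Delta+E/\Delta^2\bigr). \tag{10}$$

Fix a $1/(10a)$-net $\mathcal N$ of the unit sphere of $V^\perp$, with $|\mathcal N|\le(21a)^d$. Say that a round of phase $i$ *escapes* if its Step 1 produces a run of diameter at least $\rho_i$. Say that it *succeeds for* $e\in\mathcal N$ if Step 1 ends at a $(V+\mathbb Re,j-1)$-good point. Divide each phase into $a^4$ blocks of $a^3$ consecutive rounds.

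*Claim 1. With probability at least $1-e^{-K}$, every block and every $e\in\mathcal N$ satisfy*
$$\#\{\text{escapes}\}+a\cdot\#\{\text{successes for }e\}\ge a^3/8. \tag{11}$$

Condition on the history before a round. By induction, with probability at least $1/2$, the untruncated inner run has diameter at least $\rho_i$ or contains a $(V+\mathbb Re,j-1)$-good point. The independent index $t$ retains the whole inner run with probability at least $1/2$. It equals the index of the first good point, when there is one, with probability $1/(2a)$. Hence
$$Z=\mathbf 1_{\rm escape}+a\,\mathbf 1_{\text{success for }e}\in[0,a+1]$$
has conditional mean at least $1/4$.

By the Azuma–Hoeffding inequality, (11) fails for a given block and a given $e$ with probability at most $\exp(-a^3/(32(a+1)^2))\le e^{-a/128}$. Since $a\ge K^{81}$, we have
$$(K+1)a^4(21a)^de^{-a/128}\le e^{-K}$$
for $K\ge K_0(d)$. This proves the claim.

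Suppose now that (11) always holds, that the run has diameter less than $r$, and that it contains no $(V,j)$-good point. We derive a contradiction. Let $Y_i$ be the set of iterates from the start of phase $i$ onwards.

*Claim 2. We have $\operatorname{diam}Y_i\le r_i$ for $0\le i\le K$.*

This holds for $i=0$. Assume it for some $i<K$, and choose a Minty point $z\in\operatorname{conv}Y_i$ of $Y_i$. At most $a_j$ steps remain, each has length at most $\ell_i$, and each has $\|P_V\nu\|<1/a_j$. Thus
$$\|P_V(w-z)\|\le\ell_i\qquad(w\in Y_i). \tag{12}$$

Apply (10) to phase $i$, for which $D\le r_i$ and $E\le2r_i^2/a$. With $\Delta=\rho_i$, the number of escapes is at most
$$K^{10}\bigl(a^4K^{-20}+2a^7K^{-40}\bigr)\le a^7/64.$$
So at most $a^4/4$ blocks contain more than $a^3/16$ escapes. With $\Delta=r_i/(100a)$, at most $20100K^{10}a\le a^4/4$ blocks have diameter at least $r_i/(100a)$.

At least $a^4/2$ blocks remain. Each has diameter less than $r_i/(100a)$ and, by (11), at least $a^2/16$ successes for every $e\in\mathcal N$.

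Suppose that phase $i$ stays at distance greater than $r_i/10$ from $z$. Let $w$ be the first point of a remaining block, and put $s=\|w-z\|$. Choose $e\in\mathcal N$ within $1/(10a)$ of the normalized projection of $w-z$ onto $V^\perp$. By (3) and (12), every point $y$ of the block satisfies
$$\|y-z-se\|\le\frac{r_i}{100a}+2\ell_i+\frac s{10a}\le\frac s{4a}.$$
If Step 1 of a round that succeeds for $e$ ends at $y$, then Lemma 2.2 and the Minty property give $\langle\nu(y),y-z\rangle\ge r_i/(20a)$. The next step has length $\ell_i$.

There are at least $a^6/32$ such rounds in the phase. Summing (2) over the phase yields
$$\frac{a\,r_i^2}{320}=\frac{a^6}{32}\cdot2\ell_i\cdot\frac{r_i}{20a}\le r_i^2+\frac{2r_i^2}a,$$
which is false.

So some iterate of phase $i$ lies within $r_i/10$ of $z$. The squares of the remaining lengths sum to at most $3r_i^2/a$. By (2), all later iterates lie within $r_i/8$ of $z$, and Claim 2 follows.

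Finally, $\operatorname{diam}Y_K\le r_K\le4^{-K}$. By Lemma 2.3, phase $K$ produces a displacement of at least $a^7\ell_K/2=a^3r_K/2>r_K$. This is the required contradiction. □

**Theorem 4.1** *Let $F:\mathbb R^d\to\mathbb R^d$ be $L$-Lipschitz and $\sigma$-angle-bounded, with a zero within distance $R$ of $x^0$. Let $K\ge\max\{K_0(d),\sigma\}$. Then Algorithm 1.1 with the lengths $U_d(4R)$ takes at most $K^{9^{d+2}}$ steps and, with probability at least $1-e^{-K}$,*
$$\min_k\|F(x^k)\|\le4LR\,2^{-K}.$$

*Proof* Normalize as in (N), and apply Lemma 4.3 with $j=d$, $r=1$ and $V=\{0\}$. By (2) and (7), all iterates lie at distance less than $1/2$ from $z^*$. The diameter is therefore less than $1$, so a terminal point occurs with the stated probability. □

**Theorem 4.2** *There is a random sequence $(\beta_k)$ of positive numbers, every realization of which satisfies $\sum\beta_k=\infty$ and $\sum\beta_k^2<\infty$, with the following property. Fix any $d$, any Lipschitz angle-bounded $F:\mathbb R^d\to\mathbb R^d$ having a zero, and any $x^0$. Almost surely, Algorithm 1.1 converges to a zero of $F$, and*
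$$\min_{k\le n}\|F(x^k)\|\le\exp\bigl(-n^{9^{-d-3}}\bigr)\qquad\text{for all sufficiently large }n.$$

*Proof* For each pair $j\ge1$, $K\ge2$, draw an independent list $U_j(r)$ with parameter $K$ and radius $r=K$. Concatenate the lists in nondecreasing order of $b(j,K)=K^{9^{j+2}}$. Each list has total length at least $1$. By (7),
$$\sum\beta_k^2\le S:=\sum_{j\ge1,\,K\ge2}3K^{2-9^{j+1}}<\infty .$$
At most $B$ pairs satisfy $b(j,K)\le B$. Hence the list $(d,K)$ ends by step $b(d,K)^2$.

Let $z^*$ be a zero. By (2), $\|x^k-z^*\|^2\le\|x^0-z^*\|^2+S$ for all $k$. For large $K$, Theorem 4.1 therefore applies to the list $(d,K)$, conditionally on the past, with $R=K/4$. By the Borel–Cantelli lemma, almost surely all but finitely many of these lists contain an iterate with residual at most $LK2^{-K}$. Taking $K=\lfloor n^{1/(2\cdot9^{d+2})}\rfloor$ gives the rate.

In particular, the bounded sequence $(x^k)$ has a cluster point $\bar z$ that is a zero. By (2) and $\sum\beta_k^2<\infty$, the distance $\|x^k-\bar z\|$ converges, so its limit is $0$. □

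## 5 Application and examples

We return to Problem 1.1, with $f(x,y)=\langle G(x),y-x\rangle$. As in [9], the equilibrium data are defined on the whole space, and $g$ is accessed through its proximal map. For $0<\lambda\le1$, put
$$F_\lambda(x)=G(x)+\lambda(x-x^0)+\frac1\lambda\Bigl[(I-P_C)x+A^*(I-P_Q)Ax+A^*(I-\operatorname{prox}_{\lambda g})Ax\Bigr].$$
One evaluation uses each of $G$, $P_C$, $P_Q$, $\operatorname{prox}_{\lambda g}$, $A$ and $A^*$ once. Accuracy requires a small $\lambda$, and hence a large Lipschitz constant. Our bounds depend on that constant only through its logarithm.

**Theorem 5.1** *Let $G:\mathbb R^d\to\mathbb R^d$ be cocoercive. Suppose that Problem 1.1 has a solution $z$, and that some $\xi\in\partial g(Az)$ satisfies $\langle\xi,u-Az\rangle\ge0$ for all $u\in Q$. (Such a multiplier exists if $g$ is finite and continuous.) Put $\lambda=\varepsilon^3$ and $K=\lceil7\log_2(1/\varepsilon)\rceil$.*

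*For all sufficiently small $\varepsilon>0$, the routine $M_d(4K)$, applied to $F_\lambda$ from $x^0$, finds a point $x$ with $\|F_\lambda(x)\|\le\lambda$ within $K^{9^{d+2}}$ evaluations. For any such $x$, the points $\bar x=P_Cx$ and $p=\operatorname{prox}_{\lambda g}(Ax)$ satisfy*
$$f(\bar x,y)\ge-\varepsilon(1+\|y-\bar x\|)\quad(y\in C),$$
$$\operatorname{dist}(A\bar x,Q)\le\varepsilon,\qquad\|A\bar x-p\|\le\varepsilon,\qquad\bigl|g(p)-\min\nolimits_Qg\bigr|\le\varepsilon .$$
*If $G$ is also angle-bounded, Algorithm 1.1 with the lengths $U_d(4K)$ finds such a point with probability at least $1-e^{-K}$.*

*Proof* Let $G$ be $\mu$-cocoercive. The map $F_\lambda-G$ is the gradient of a strongly convex function. Thus $F_\lambda$ is strongly monotone, has a zero, and is $\sigma$-angle-bounded whenever $G$ is. Its Lipschitz constant is $L_\lambda=O(1/\lambda)$. Here and below, implied constants depend on the problem and $x^0$, but not on $\lambda$.

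For any $x$, define $\bar x$ and $p$ as in the statement, and put
$$c=x-\bar x,\qquad q=Ax-P_QAx,\qquad v=Ax-p,\qquad B=\max\{\|G(z)\|,\|\xi\|\}.$$
Since $p=P_QAx+q-v$, the properties of $\xi$ give
$$h:=g(p)-g(Az)+B(\|q\|+\|v\|)\ge0 .$$
Cocoercivity, the projection inequalities and $v/\lambda\in\partial g(p)$ give
$$\begin{aligned}
\langle G(x),x-z\rangle&\ge\mu\|G(x)-G(z)\|^2+\langle G(z),\bar x-z\rangle-B\|c\|,\\
\langle c,x-z\rangle&\ge\|c\|^2,\qquad\langle q,Ax-Az\rangle\ge\|q\|^2,\\
\langle v,Ax-Az\rangle&\ge\|v\|^2+\lambda\bigl(g(p)-g(Az)\bigr).
\end{aligned}$$
We also have $2\langle x-x^0,x-z\rangle\ge\|x-z\|^2-\|x^0-z\|^2$, and $Bt\le t^2/(2\lambda)+\lambda B^2/2$ for all $t$.

If $\|F_\lambda(x)\|\le\lambda$, then $\langle F_\lambda(x),x-z\rangle\le\lambda+\frac\lambda4\|x-z\|^2$. Combining these inequalities, we obtain
$$\mu\|G(x)-G(z)\|^2+\langle G(z),\bar x-z\rangle+h+\frac{\|c\|^2+\|q\|^2+\|v\|^2}{2\lambda}+\frac\lambda4\|x-z\|^2\le\lambda\Theta, \tag{13}$$
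where $\Theta=1+\frac12\|x^0-z\|^2+\frac32B^2$. Every term on the left is nonnegative.

In particular, the zero of $F_\lambda$ lies within $2\sqrt\Theta$ of $z$. For small $\varepsilon$, it lies within $R=K$ of $x^0$, and $4L_\lambda K2^{-K}=O(K\varepsilon^4)\le\lambda$. Theorems 3.1 and 4.1 therefore provide the required point.

By (13), $\|c\|$, $\|q\|$, $\|v\|$ and $|g(p)-g(Az)|$ are $O(\lambda)$, while $\|G(\bar x)-G(z)\|=O(\sqrt\lambda)$. For $y\in C$, it follows that
$$f(\bar x,y)\ge\langle G(z),y-z\rangle-\lambda\Theta-O(\sqrt\lambda)\|y-\bar x\|.$$
The first term on the right is nonnegative, and $\sqrt\lambda=\varepsilon^{3/2}$. This proves all the estimates. □

*Example 5.1* In the Nash–Cournot electricity model of [9, 22], $C$ is a product of intervals and
$$G_i(x)=b_i\sum_jx_j+(b_i+p_i)x_i+q_i-\alpha,\qquad b_i>0,\quad p_i\ge0 .$$
Dividing $G_i$ by $b_i$ leaves the equilibria unchanged, because $C$ is a product. The resulting affine map has a symmetric positive definite matrix. Both parts of Theorem 5.1 thus apply to the rescaled model, for arbitrary slopes $b_i>0$, whenever the split problem is consistent and $g$ is finite and continuous.

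*Example 5.2* Paramonotonicity cannot replace angle-boundedness in Theorem 4.1. For $0<\delta\le1/2$, let $F$ be $\delta$ times the rotation of $\mathbb R^2$ through the angle $\arccos\delta$. Then $\langle Fx,x\rangle=\|Fx\|^2=\delta^2\|x\|^2$, so $F$ is $1$-cocoercive and paramonotone. It satisfies (1) with $\sigma=1/(4\delta^2)$.

For every real $\alpha$, we have $\|x-\alpha Fx\|^2\ge(1-\delta^2)\|x\|^2$. Starting from $\|x^0\|=1$, any step sizes, even adaptive ones, therefore need at least
$$\frac3{4\delta^2}=3\sigma=\frac3{16\varepsilon^2}$$
steps to reach the residual $\varepsilon=\delta/2$. Hence the number of steps in Theorem 4.1 must grow at least linearly in $\sigma$, and the averaging in Theorem 3.1 cannot be omitted.

## 6 Conclusions

In fixed dimension, normalized steps with predetermined parameters reach a residual $\varepsilon$ in polylogarithmically many evaluations on Lipschitz equations that have a solution. With Mann averaging this holds deterministically for pseudomonotone operators. Without averaging it holds with high probability for each angle-bounded operator.

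Two questions remain open here. We do not know whether a deterministic sequence can replace the random one in Theorem 4.2, or whether the exponent $9^{d+2}$ can be made polynomial in $d$.

## References

1. Altschuler, J.M., Parrilo, P.A.: Acceleration by stepsize hedging II: silver stepsize schedule for smooth convex optimization. arXiv:2309.16530
2. Azuma, K.: Weighted sums of certain dependent random variables. Tôhoku Math. J. **19**, 357–367 (1967)
3. Bauschke, H.H., Combettes, P.L.: Convex Analysis and Monotone Operator Theory in Hilbert Spaces. Springer, New York (2011)
4. Bello Cruz, J.Y., Iusem, A.N.: Convergence of direct methods for paramonotone variational inequalities. Comput. Optim. Appl. **46**, 247–263 (2010)
5. Brézis, H., Browder, F.E.: Nonlinear integral equations and systems of Hammerstein type. Adv. Math. **18**, 115–147 (1975)
6. Censor, Y., Elfving, T.: A multiprojection algorithm using Bregman projections in a product space. Numer. Algorithms **8**, 221–239 (1994)
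7. Daniilidis, A., David, G., Durand-Cartagena, E., Lemenant, A.: Rectifiability of self-contracted curves in the Euclidean space and applications. arXiv:1211.3227
8. Davis, D., Drusvyatskiy, D., Jiang, L.: Gradient descent with adaptive stepsize converges (nearly) linearly under fourth-order growth. arXiv:2409.19791
9. Dong, Q.L., Li, X.H., Kitkuan, D., Cho, Y.J., Kumam, P.: Some algorithms for classes of split feasibility problems involving paramonotone equilibria and convex optimization. J. Inequal. Appl. **2019**, 77 (2019)
10. Gelfand, I.M., Tsetlin, M.L.: The principle of nonlocal search in automatic optimization systems. Dokl. Akad. Nauk SSSR **137**, 295–298 (1961)
11. Goffin, J.L.: On convergence rates of subgradient optimization methods. Math. Program. **13**, 329–347 (1977)
12. Grimmer, B.: Convergence rates for deterministic and stochastic subgradient methods without Lipschitz continuity. SIAM J. Optim. **29**, 1350–1365 (2019)
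13. Jeong, Y., Hong, Y.: Silver rate is sharp for gradient descent. arXiv:2611.30100
14. Kelner, J., Marsden, A., Sharan, V., Sidford, A., Valiant, G., Yuan, H.: Big-step-little-step: efficient gradient methods for objectives with multiple scales. In: Conference on Learning Theory (2022)
15. Kinderlehrer, D., Stampacchia, G.: An Introduction to Variational Inequalities and Their Applications. Academic Press, New York (1980)
16. Lüthi, H.J.: On the solution of variational inequalities by the ellipsoid method. Math. Oper. Res. **10**, 515–522 (1985)
17. Mann, W.R.: Mean value methods in iteration. Proc. Am. Math. Soc. **4**, 506–510 (1953)
18. Nemirovsky, A.S., Yudin, D.B.: Problem Complexity and Method Efficiency in Optimization. Wiley, New York (1983)
19. Peypouquet, J., Sorin, S.: Evolution equations for maximal monotone operators: asymptotic analysis in continuous and discrete time. J. Convex Anal. **17**, 1113–1163 (2010)
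20. Santos, P., Scheimberg, S.: An inexact subgradient algorithm for equilibrium problems. Comput. Appl. Math. **30**, 91–107 (2011)
21. Ye, Y., Liu, K.: Silver rate is (almost) optimal for gradient descent. arXiv:2609.09152
22. Yen, L.H., Muu, L.D., Huyen, N.T.T.: An algorithm for a class of split feasibility problems: application to a model in electricity production. Math. Methods Oper. Res. **84**, 549–565 (2016)
23. Adaptive gradient descent breaks the silver rate. Preprint, arXiv:2612.38130
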